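\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Mean-Square Convergence Rate of Streaming\\ Local Cosine Reconstruction from Poisson Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the mean-square convergence rate of streaming least-squares reconstruction in a lapped orthogonal transform with a smooth window, when the sample locations form a Poisson process. Suppose that each packet has $N$ basis functions, that the sampling rate $M$ is at least a large constant times $N$, and that the Tikhonov parameter lies between a fixed negative power of $M$ and $M$. For data whose batch norms have bounded eighth moments, we show that the estimate made after $L$ further batches is within a fixed power of $M$ times $(C/\sqrt M)^L$ of its limit, with $C$ independent of $N$. For large $N$ we prove a lower bound with rate $c/\sqrt M$. The earlier analysis gives a rate of order $\sqrt{N\log N/M}$, requires $M\gtrsim N\log N$, and rests on a diagonal dominance condition that an infinite Poisson stream violates almost surely.
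\end{abstract}

\section{Introduction}

We study how quickly an online reconstruction from non-uniform samples settles to its final value. The framework is that of Romberg \cite{romberg}. A signal is modeled as a sum of overlapping \emph{packets},
\[
x(t)=\sum_{k\ge0}\sum_{n=1}^N\alpha_{k,n}\psi_{k,n}(t),
\]
where packet $k$ is supported near $[k,k+1]$. Samples arrive in \emph{batches}, one for each unit of time. After batch $K$, a recursive least-squares solver holds an estimate $\hat\alpha_{k|K}\in\R^N$ for every packet $k\le K$. The memory and the latency of the solver are set by the speed at which $\hat\alpha_{k|K}$ approaches a limit $\hat\alpha_k^*$.

The main theorem of \cite{romberg} (Theorem 6.1 there) gives exponential convergence when the normal equations are uniformly block diagonally dominant. For $M$ random samples per unit time, Proposition 5.2 of that paper verifies this hypothesis on a finite stretch of packets when $M\gtrsim N\log N$. The resulting contraction factor per batch is of order $\sqrt{N\log N/M}$. On an infinite Poisson stream, however, the hypothesis fails with probability one. The bound also appears to be far from the truth. The first experiment in \cite{romberg}, which uses level-crossing samples, gains about two digits per batch with $N=75$ and $M\approx292$, where $\sqrt{N\log N/M}$ exceeds one.

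We find the correct rate for the lapped orthogonal transform (LOT), the basis used in both experiments of \cite{romberg}, under Poisson sampling. Assume that the window is $C^1$ and piecewise $C^3$, with overlap parameter $\eta<1/2$. Let $M\ge C_0N$, and let the regularization parameter obey $M^{-a}\le\lambda\le M$ for a fixed integer $a\geq 0$. Theorem~\ref{thm:upper} states that
\begin{equation}\label{eq:intro}
\left(\E\|\hat\alpha_{k|K}-\hat\alpha_k^*\|^2\right)^{1/2}\le M_y\,M^{3a+5}\left(\frac{C}{\sqrt M}\right)^{K-k}\quad\text{for all }K\ge k\ge0.
\end{equation}
Here $M_y$ is a normalized eighth-moment bound on the data in one batch, and $C_0$ and $C$ depend only on the window and on $a$. Thus the dominance hypothesis is removed, the sampling rate loses its logarithm, and the contraction factor improves by a factor of order $\sqrt{N\log N}$. At a fixed large oversampling ratio the contraction factor tends to zero as the packets grow. Theorem~\ref{thm:lower} shows that, for large $N$, the factor $M^{-1/2}$ is optimal up to a constant.

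These results do not replace the theorem of \cite{romberg} for other bases or other measurement schemes. Some restriction on the basis is necessary, since there are orthonormal packet bases for which corrections decay no faster than $(c\sqrt{N/M})^{K-k}$. We have not optimized the constants or the power of $M$ in \eqref{eq:intro}. That power costs a bounded number of additional batches.

The reason for the fast rate is that a smooth cutoff nearly preserves the span of the first $N$ local cosines. It fails to do so only for indices close to $N$. A correction can therefore cross a packet only through a few modes at the edge of the band. A reflection symmetry makes the coupling between these modes vanish on average, and its fluctuations have size $M^{-1/2}$.

Section~\ref{sec:model} fixes the basis and the sampling model. Section~\ref{sec:streaming} recalls the streaming solver and bounds its most recent estimates. Section~\ref{sec:stable} derives an exact recursion for the band-edge modes and estimates its coefficients. Section~\ref{sec:convergence} proves \eqref{eq:intro}, and Section~\ref{sec:sharp} gives the lower bounds.

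\subsection*{Related work}

The closest results are those of \cite{romberg} and of Hamam and Romberg \cite{hamam}. The latter paper contains a version of the same least-squares theorem and an extension to strongly convex losses. Dominance can be replaced by a bound on the condition number, using the decay estimates of Demko, Moss and Smith \cite{dms} for inverses of banded matrices. See \cite{fss} for refinements and \cite{saz} for graph-structured optimization problems. The resulting rates are expressed through the spectrum of the system matrix, and here its condition number is unbounded as $K$ grows. For bandlimited functions, the almost sure failure of sampling inequalities under Poisson sampling is due to Bass and Gr\"ochenig \cite{bg}.

Bougerol \cite{bougerol} proved exponential stability of Kalman filters with stationary random coefficients without uniform conditioning. That theory does not describe how the rate depends on $M$ and $N$. For a single batch, good conditioning from $N\log N$ random samples is well understood \cite{gpr,cdl}. We know of no earlier bound for the LOT in which the contraction factor is independent of $N$.

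Several of our tools are adapted from other areas. Proposition~\ref{prop:bounded} is a weighted energy estimate in the style of Combes and Thomas \cite{ct}. The functions $u_f$ in Section~\ref{sec:stable} play the role of correctors in stochastic homogenization, and bounding their moments through a variance inequality follows Gloria and Otto \cite{go}. Resampling a region to decouple it from a Green function is a device from localization theory \cite{aenss}. The interpolation step in Lemma~\ref{lem:leverage} is a Remez-type argument of the kind used in \cite{kovrijkine}.

\section{Discretization and measurement}
\label{sec:model}

\subsection{The local cosine basis}

Fix $0<\eta<1/2$ and a window $g:\R\to[0,1]$ that vanishes outside $[-\eta,1+\eta]$, equals $1$ on $[\eta,1-\eta]$, and obeys
\[
g(1-t)=g(t)\quad\text{for all }t,\qquad g(t)^2+g(-t)^2=1\quad\text{for }|t|\le\eta .
\]
We assume that $g$ is $C^1$, and that it is $C^3$ on each of finitely many closed intervals covering its support. The window used in \cite{romberg} has these properties. For $n\ge1$ put
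\[
\omega_n=\pi(n-\tfrac12),\quad c_n(t)=\cos\omega_nt,\quad s_n(t)=\sin\omega_nt,\quad \psi_{k,n}(t)=\sqrt2\,g(t-k)c_n(t-k).
\]
The functions $\psi_{k,n}$, $k\in\Z$, $n\ge1$, form an orthonormal basis of $L^2(\R)$ \cite[Chap.~8]{mallat}, and $\psi_{k,n}$ is supported on $I_k=[k-\eta,k+1+\eta]$. The reconstruction uses those with $k\ge0$ and $n\le N$.

We will need to expand a windowed sine in this basis. Three integrations by parts show that the Fourier transform of $g(t)g(t-i)$ is $O((1+|\omega|)^{-3})$. Hence
\begin{equation}\label{eq:Gamma}
g s_l=\sum_{i=-1}^1\sum_{m\ge1}\Gamma^i_{lm}\psi_{i,m},\qquad \Gamma^i_{lm}=\int g s_l\psi_{i,m}\,dt,\qquad |\Gamma^i_{lm}|\le \frac{C}{(1+|l-m|)^{3}},
\end{equation}
and the series converges uniformly.

\subsection{Poisson samples}

The sample locations $t_m$ form a Poisson process of rate $M\ge N$ on $\R$, with counting measure $\mu$. Batch $k\ge 0$ consists of the $M_k$ locations in $[k-\eta,k+1-\eta)$, and $y_k\in\R^{M_k}$ is the vector of values observed there. The $M_k\times N$ matrices $A_k$ and $B_k$ have entries $\psi_{k,n}(t_m)$ and $\psi_{k-1,n}(t_m)$. The estimates $\hat\alpha_{0|K},\dots,\hat\alpha_{K|K}$ minimize
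\begin{equation}\label{eq:ls}
\sum_{j=0}^K\left(\|B_j\alpha_{j-1}+A_j\alpha_j-y_j\|^2+\lambda\|\alpha_j\|^2\right),\qquad\alpha_{-1}=0 .
\end{equation}
Throughout the paper, $a\ge0$ is a fixed integer and
\begin{equation}\label{eq:lambda}
M^{-a}\le\lambda\le M .
\end{equation}
We cannot take $\lambda=0$, because almost surely some packet receives no samples.

We write $\|\cdot\|$ for Euclidean and spectral norms, and $[X]_q=(\E\|X\|^q)^{1/q}$. The data may depend on the sample locations in any way. We require only that
\begin{equation}\label{eq:My}
M_y=M^{-1/2}\sup_{k\ge0}\,[y_k]_8<\infty .
\end{equation}
For example, $M_y\le C$ if every observed value lies in $[-1,1]$. The letters $c$ and $C$ denote positive constants that depend only on $g$ and $a$. A subscript $q$ indicates further dependence on a moment exponent.

\section{Streaming reconstruction}
\label{sec:streaming}

The normal equations for \eqref{eq:ls} are block tridiagonal. Apart from the last diagonal block, their blocks are
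\[
D_k=A_k^\T A_k+B_{k+1}^\T B_{k+1}+\lambda I,\qquad E_k=A_{k+1}^\T B_{k+1}.
\]
The solver of \cite{romberg} maintains the block LU factorization
\[
Q_0=D_0,\qquad U_k=Q_k^{-1}E_k^\T,\qquad Q_{k+1}=D_{k+1}-E_kU_k .
\]
The systems at times $K$ and $K+1$ share their block rows $0,\dots,K-1$. Subtracting and eliminating gives
\begin{equation}\label{eq:update}
\hat\alpha_{k|K+1}-\hat\alpha_{k|K}=(-1)^{K-k}U_k\cdots U_{K-1}\left(\hat\alpha_{K|K+1}-\hat\alpha_{K|K}\right).
\end{equation}
Most of our work concerns the matrix product. For the last factor, a crude bound that is uniform in $K$ is enough.

\begin{proposition}\label{prop:bounded}
For all $K\ge0$, $\ [\hat\alpha_{K|K}]_4+[\hat\alpha_{K|K+1}]_4\le CM_yM^{1+a}$.
\end{proposition}

To prove this, let $\epsilon=(\lambda/(8NM))^{1/2}<1/2$ and $\epsilon_j=\epsilon\one\{M_j\le2M\}$. Since $\|B_j\|^2\le2NM_j$, we have $\epsilon_j^2\|B_j\|^2\le\lambda/2$. Define weights by $\vartheta_K=1$ and $\vartheta_{j-1}=(1-\epsilon_j)\vartheta_j$. Write $\alpha_j=\hat\alpha_{j|K}$ and $r_j=B_j\alpha_{j-1}+A_j\alpha_j-y_j$. Testing the normal equations against $(\vartheta_j\alpha_j)_j$ gives
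\begin{align*}
\lambda\sum_j\vartheta_j\|\alpha_j\|^2
&=-\sum_j\vartheta_j\langle r_j,\;r_j+y_j-\epsilon_jB_j\alpha_{j-1}\rangle
\le\frac14\sum_j\vartheta_j\|y_j-\epsilon_jB_j\alpha_{j-1}\|^2\\
&\le\frac12\sum_j\vartheta_j\|y_j\|^2+\frac\lambda2\sum_{j\ge1}\vartheta_{j-1}\|\alpha_{j-1}\|^2 .
\end{align*}
Thus $\lambda\|\alpha_K\|^2+\frac\lambda2\|\alpha_{K-1}\|^2\le\sum_j\vartheta_j\|y_j\|^2$. The $\epsilon_j$ are independent and equal $\epsilon$ with probability at least $1/2$, so $\E\vartheta_j^4\le(1-\epsilon/2)^{K-j}$. By H\"older's inequality, $[\sum_j\vartheta_j\|y_j\|^2]_2\le CMM_y^2/\epsilon$. Since $M/(\lambda\epsilon)\le CM^{2+2a}$, the proposition follows by applying this at times $K$ and $K+1$.

\section{Stability at the band edge}
\label{sec:stable}

It is convenient to combine the samples and the regularizer into one measure. Set
\[
w=\frac1{M+\lambda},\qquad \sigma=w(\mu+\lambda\,dt),\qquad\Delta=\sigma-dt=w(\mu-M\,dt).
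\]
Then $wD_k$ and $wE_k$ are the blocks of the Gram matrix of our basis in $L^2(\sigma)$. Section~\ref{sec:local} holds for arbitrary locally finite sample locations. The Poisson model enters in Section~\ref{sec:moments}.

\subsection{From local to global: a recursion for the edge modes}
\label{sec:local}

Let $d_n=|n-N-\frac12|+\frac12$, which measures the distance from $n$ to the edge of the band. For sequences and for arrays, define
\[
\|\xi\|_*=\sum_{n\ge1}d_n^{-3/2}|\xi_n|,\qquad\|X\|_*=\sum_{n,l\ge1}(d_nd_l)^{-3/2}|X_{nl}| .
\]
The weights are summable uniformly in $N$. If exactly one of $l,m$ exceeds $N$, then
\begin{equation}\label{eq:opposite}
(1+|l-m|)^{-3}=(d_l+d_m)^{-3}\le(d_ld_m)^{-3/2}.
\end{equation}

Let $x$ be a finite linear combination of the $\psi_{j,n}$ with $j\ge0$, where $n>N$ is allowed. We attach to it the quantities
\[
\xi_{j,n}=-\int x\psi_{j,n}\,d\Delta,\qquad
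\zeta_{j,n}=\begin{cases}\int x\psi_{j,n}\,d\sigma,&n\le N,\\ \int x\psi_{j,n}\,dt,&n>N,\end{cases}
\]
\[
z_j=\|\xi_j\|_*,\qquad e_j=\Big(\int_{(-\infty,j+\eta]}x^2\,d\sigma\Big)^{1/2}.
\]
We call $x$ \emph{homogeneous below $K$} if $\zeta_j=0$ for $0\le j<K$. In that case each packet $j<K$ of $x$ uses only indices $n\le N$, and its coefficients are $\xi_{j,1},\dots,\xi_{j,N}$.

The first lemma says that all of the energy to the left of a packet is controlled by the edge modes of that packet.

\begin{lemma}\label{lem:energy}
Let $L_j=(w\lambda)^{-1/2}+\sigma(I_j)^{1/2}$. There is a constant $C_1\geq 1$ such that $z_j\le C_1L_je_{j+1}$ for all $j\ge0$. If $x$ is homogeneous below $K$, then also $e_j\le C_1z_j$ for $0\le j<K$.
\end{lemma}

The first claim follows from $|\xi_{j,n}|\le\sqrt2L_je_{j+1}$, which is the Cauchy--Schwarz inequality together with $\sigma\ge w\lambda\,dt$ and $|\psi_{j,n}|\le\sqrt2$.

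For the second, fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[1-\eta,\infty)$. On $I_0$ it agrees with a smooth, even, $2$-periodic function. Expanding that function in a cosine series gives
\[
\chi\psi_{0,m}=\sum_{n\ge1}\chi_{mn}\psi_{0,n},\qquad|\chi_{mn}|\le C(1+|m-n|)^{-3}.
\]
Multiplication by $\chi(t-j)$ leaves the packets before $j$ unchanged and annihilates those after $j$. Since $x$ is $\sigma$-orthogonal to $\psi_{i,n}$ for $0\le i\le j$ and $n\le N$,
\[
e_j^2\le\int\chi(t-j)x^2\,d\sigma=-\sum_{m\le N<n}\chi_{mn}\,\xi_{j,m}\,\xi_{j,n}\le Cz_j^2
\]
by \eqref{eq:opposite}. This proves the lemma.

\medskip
Next we relate the edge modes of neighboring packets through an auxiliary trigonometric problem. The functions $c_n,s_n$, $n\ge1$, are an orthonormal basis of $L^2(J)$, where $J=[-\frac12,\frac32)$. Let $\cP$ be the span of those with $n\le N$. For a finite combination $f$ of the $c_n$ and $s_n$, let $u_f$ be the unique element of $f+\cP$ such that
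\begin{equation}\label{eq:corrector}
\int_Ju_f\,p\,d\sigma=\int_Jf\,p\,dt\quad\text{for all }p\in\cP,
\end{equation}
and set
\[
T(f,\phi)=\int_Ju_f\,\phi\,d\Delta .
\]
Let $T_j$ be the same form computed after translating the samples by $-j$. It depends only on the samples in $j+J$.

\begin{lemma}\label{lem:identity}
For $j\ge1$ and $n\ge1$,
\begin{equation}\label{eq:identity}
\xi_{j,n}=-\sum_{l\ge1}T_j(c_n,c_l)\,\zeta_{j,l}-\sqrt2\sum_{l\ge1}T_j(c_n,s_l)\,r_{j,l},
\end{equation}
where
\[
r_{j,l}=\sum_{i=-1}^1\sum_{m\ge1}\Gamma^i_{lm}\Big(\zeta_{j+i,m}+(\one_{m\le N}-\one_{l\le N})\,\xi_{j+i,m}\Big).
\]
\end{lemma}

To see this, translate packet $j$ to the origin and let $F=gx$, so that $\xi_{j,n}=-\sqrt2\int_JFc_n\,d\Delta$. Let $\phi$ run through the basis $\{c_l,s_l\}$. Write $u_{c_n}=c_n+p$ with $p\in\cP$. For $\phi\in\cP$, equation \eqref{eq:corrector} gives $T_j(c_n,\phi)=-\int_Jp\phi\,dt$. Hence $p=-\sum_{\phi\in\cP}T_j(c_n,\phi)\phi$.

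The function $F$ is $C^1$ and supported in the interior of $J$, so its expansion in the $\phi$ converges uniformly. Therefore
\begin{align*}
\int_JFc_n\,d\Delta&=\int_JFu_{c_n}\,d\Delta-\int_JFp\,d\Delta\\
&=\sum_{\phi\in\cP}T_j(c_n,\phi)\int_JF\phi\,d\sigma+\sum_{\phi\notin\cP}T_j(c_n,\phi)\int_JF\phi\,dt .
\end{align*}
For $\phi=c_l$, the integral in the last line is $\zeta_{j,l}/\sqrt2$. For $\phi=s_l$ it is $r_{j,l}$, by \eqref{eq:Gamma} and the identities
\[
\int x\psi_{i,m}\,dt=\zeta_{i,m}+\one_{m\le N}\,\xi_{i,m},\qquad\int x\psi_{i,m}\,d\sigma=\zeta_{i,m}-\one_{m>N}\,\xi_{i,m}.
\]
This proves the lemma.

\medskip
When $\zeta_{j-1}=\zeta_j=\zeta_{j+1}=0$, only the mixed terms $T_j(c_n,s_l)$ remain, and \eqref{eq:opposite} gives $|r_{j,l}|\le Cd_l^{-3/2}\max(z_{j-1},z_j,z_{j+1})$. Thus, for a suitable constant $C_2$,
\begin{equation}\label{eq:three}
z_j\le\gamma_j\max(z_{j-1},z_j,z_{j+1}),\qquad\gamma_j=C_2\big\|(T_j(c_n,s_l))_{n,l}\big\|_* .
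\end{equation}

We now turn this into a one-sided recursion that tolerates badly sampled packets. Let $b=2a+3$. Call an index $j\ge b$ \emph{regular} if
\[
\gamma_i\le M^{-1/4}\ \text{ for }j-b<i\le j,\qquad\text{and}\qquad C_1^2L_{j-b}<M^{b/4}.
\]
Set $\rho_j=\gamma_j$ if $j$ is regular, and $\rho_j=C_1^2L_j$ otherwise.

\begin{proposition}\label{prop:onesided}
If $M>1$ and $x$ is homogeneous below $K$, then $z_j\le\rho_jz_{j+1}$ for $b\le j\le K-2$.
\end{proposition}

Indeed, $e_j$ is nondecreasing in $j$, so Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:crude}
z_i\le C_1^2L_iz_j\qquad(0\le i<j<K).
\end{equation}
This settles the case where $j$ is not regular. Suppose that $j$ is regular and $z_j>\gamma_jz_{j+1}$. Then $z_j>0$, and \eqref{eq:three} forces $z_j\le M^{-1/4}z_{j-1}$. In particular $z_{j-1}>\gamma_{j-1}z_j$, so the same reasoning applies at $j-1$. After $b$ steps we reach $z_{j-b}\ge M^{b/4}z_j$, which contradicts \eqref{eq:crude}.

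\subsection{Poisson sampling: moment estimates for the coupling}
\label{sec:moments}

Write $\varepsilon=N/M$. The following proposition shows that each coefficient in \eqref{eq:three} behaves like a scalar empirical average, even though it involves the inverse of a large random Gram matrix.

\begin{proposition}\label{prop:T}
For each $q\in\{2,4,8,\dots\}$ there is a constant $C_q$ such that, if $M\ge C_qN$, then for all $n,l\ge1$,
\begin{align}
[T(c_n,s_l)]_q&\le C_qM^{-1/2},\label{eq:T1}\\
\Big[T(c_n,s_l)-\int_Jc_ns_l\,d\Delta\Big]_2&\le C\varepsilon^{1/4}M^{-1/2},\label{eq:T2}\\
[T(c_n,c_l)]_1&\le C\varepsilon^{1/2}.\label{eq:T3}
\end{align}
\end{proposition}

Only \eqref{eq:T1} is needed for the convergence theorem. The other two estimates are used in Section~\ref{sec:sharp}.

\subsubsection*{Proof of Proposition~\ref{prop:T}}

We regard $J$ as the circle $\R/2\Z$, restrict $\mu$ to it, and let $|t|$ denote distance to $0$ on the circle. The functions $c_n$ and $s_n$ change sign under $t\mapsto t+2$, so their moduli and pairwise products are defined on the circle.

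We use two standard facts about Poisson processes \cite[Chaps.~4 and 18]{lp}. The first is the Mecke formula
\[
\E\sum_{t\in\mu}F(t,\mu)=M\int_J\E F(t,\mu+\delta_t)\,dt,
\]
together with its iterate for pairs of distinct points. The second is the Poincar\'e inequality for square-integrable $F$,
\[
\Var F\le M\int_J\E|F(\mu+\delta_t)-F(\mu)|^2\,dt .
\]
Superscripts $+t$ and $-t$ indicate that a sample at $t$ has been added or removed.

Let $G(t,s)$ be the reproducing kernel of $\cP$ in $L^2(J,\sigma)$. Then
\[
G(t,t)=\sup_{0\neq p\in\cP}\frac{p(t)^2}{\int_Jp^2\,d\sigma}\le \frac{N}{w\lambda},\qquad G(t,s)^2\le G(t,t)G(s,s).
\]
In particular, all random variables below have finite moments. If $\tilde u_f$ is computed from another sample configuration $\tilde\mu$, then \eqref{eq:corrector} gives
\begin{align}
u_f(t)&=f(t)-\int_JG(t,s)f(s)\,d\Delta(s),\label{eq:uf}\\
u_f(t)-\tilde u_f(t)&=w\int_JG(t,s)\,\tilde u_f(s)\,d(\tilde\mu-\mu)(s).\label{eq:resolvent}
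\end{align}
Put $\tau(t)=wG(t,t)/(1+wG(t,t))$. By \eqref{eq:resolvent} and the Sherman--Morrison formula,
\begin{equation}\label{eq:addone}
u_f^{+t}(t)=(1-\tau(t))\,u_f(t),\qquad wG^{+t}(t,t)=\tau(t).
\end{equation}
Also $u_f^{+t}-u_f=-wG(\cdot,t)u_f^{+t}(t)$, and so \eqref{eq:uf} yields
\begin{equation}\label{eq:DT}
T^{+t}(f,\phi)-T(f,\phi)=w\,(1-\tau(t))\,u_f(t)\,u_\phi(t).
\end{equation}

Fix $n$. For the next two lemmas let $f=c_n+is_n$ and $u=u_{c_n}+iu_{s_n}$. Translations preserve $\cP$ and multiply $f$ by a constant of modulus one. Hence the joint law of $u(t)/f(t)$ and $\tau(t)$ does not depend on $t$. Write $\tau=\tau(0)$ and $X_q=\E|u(0)|^q$. We first show that poorly sampled regions carry only a small part of $X_q$.

\begin{lemma}\label{lem:leverage}
If $q\ge1$ and $M\ge C_qN$, then $\E\tau\le C\varepsilon$ and $\E(\tau|u(0)|^q)\le C_q\varepsilon X_q$.
\end{lemma}

\emph{Step 1: locating the gaps.} Divide the circle into $2^{m_*}$ cells of equal length $h$, with $1/1000<Nh\le1/500$. Call a cell \emph{full} if it contains at least $Mh/2$ samples. A full cell has $\sigma$-measure at least $h/2$, and a cell fails to be full with probability at most $e^{-Mh/8}$.

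Let $J_m=\{|t|\le2^{m+3}h\}$. For $1\le m\le m_*$, let $\Omega_m$ be the event that $J_m$ contains $4m$ consecutive cells of which fewer than $2m$ are full. For small $\varepsilon$,
\begin{equation}\label{eq:Omega}
\PP(\Omega_m)\le2^{m+4}\,2^{4m}e^{-mMh/4}\le e^{-cm/\varepsilon}.
\end{equation}
Let $m_0$ be the largest $m$ for which $\Omega_m$ occurs, with $m_0=0$ if there is none. We claim that
\begin{equation}\label{eq:christoffel}
G(t,t)\le N\Theta_{m_0}\ \text{ for }t\in J_{m_0},\qquad\Theta_0=C,\quad\Theta_m=C(2^m/\varepsilon)^{a+10}\ \ (m\ge1).
\end{equation}

\emph{Step 2: proof of \eqref{eq:christoffel}.} If $m_0=m_*$, the claim follows from $1/(w\lambda)\le2M^{1+a}$ and $M\le2^{m_*}/\varepsilon$. So let $m_0<m_*$, $t\in J_{m_0}$ and $p\in\cP$. Define
\[
F(s)=p(s)\,\mathcal D(s-t)^5,\qquad\mathcal D(s)=\frac1{2N+1}\sum_{|\nu|\le N}e^{i\pi\nu s},\qquad|\mathcal D(s)|\le\min\Big(1,\frac1{N|s|}\Big).
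\]
The function $F$ is real and has frequencies at most $6\pi N$. Let $|F|$ attain its maximum at $s_0$, and let $k$ be the least integer greater than $m_0$ with $|s_0|\le2^{k+2}h$. Then $k\le m_*$. The $4k$ consecutive cells starting with that of $s_0$ lie in $J_k$, so at least $2k$ of them are full.

Lift these cells to the real line and keep every second full one. In each of the first $k$ closed cells kept, choose a point minimizing $|p|$. The points $t_1<\dots<t_k$ so obtained obey
\[
|t_i-t_j|\ge|i-j|h,\qquad|t_i-s_0|\le4kh,\qquad p(t_i)^2\le\frac2h\int_Jp^2\,d\sigma .
\]
Interpolate $F$ at these points by an algebraic polynomial of degree $k-1$. At $s_0$, the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{i=1}^k\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(8k)^{k-1}}{(k-1)!}\le32^k .
\]
By Bernstein's inequality $\|F^{(k)}\|_\infty\le(6\pi N)^k\|F\|_\infty$, the interpolation error at $s_0$ is at most $(24\pi eNh)^k\|F\|_\infty\le\frac12\|F\|_\infty$. Hence
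\[
|p(t)|\le\|F\|_\infty\le2\cdot32^k\max_i|p(t_i)|\,|\mathcal D(t_i-t)|^5 .
\]
If $k\le m_0+4$, we use $|\mathcal D|\le1$. Otherwise the minimality of $k$ gives $|s_0|>2^{k+1}h$, so $|t_i-t|\ge2^{k-1}h$ and $|\mathcal D(t_i-t)|^5\le C32^{-k}$. In both cases $p(t)^2\le C2^{10m_0}N\int_Jp^2\,d\sigma$, which gives \eqref{eq:christoffel}.

\emph{Step 3: resampling.} Fix $m\ge1$. Form $\tilde\mu$ from $\mu$ by replacing the samples in $J_m$ with an independent copy. Then $\tilde\mu$ has the law of $\mu$ and is independent of $\mu|_{J_m}$, which determines $\Omega_m$. On $\{m_0=m\}$, \eqref{eq:resolvent} and \eqref{eq:christoffel} give
\[
|u(0)|\le|\tilde u(0)|+wN\Theta_m\Big(\int_{J_m}|\tilde u|\,d\mu+\int_{J_m}|\tilde u|\,d\tilde\mu\Big).
\]
The event $\Omega'=\{\tilde\mu(J_m)\le2M|J_m|\}$ is independent of $\mu$ and has probability at least $1/2$. Raise the last inequality to the power $q$ and integrate over $\Omega'\cap\{m_0=m\}$. On the right side, enlarge this event to $\Omega'\cap\Omega_m$.

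The first term contributes at most $\PP(\Omega_m)X_q$. For the first integral, condition on $\mu|_{J_m}$ and apply Minkowski's inequality. Since $M|J_m|\ge1$, this bounds its $q$th moment on $\Omega_m$ by
\[
X_q\,\E\big(\mu(J_m)^q\one_{\Omega_m}\big)\le C_q(M|J_m|)^q\,\PP(\Omega_m)^{1/2}X_q .
\]
For the second integral, H\"older's inequality, the Mecke formula and \eqref{eq:addone} give the bound
\[
\PP(\Omega_m)(2M|J_m|)^{q-1}\E\int_{J_m}|\tilde u|^q\,d\tilde\mu\le\PP(\Omega_m)(2M|J_m|)^qX_q .
\]
As $wM\le1$ and $N|J_m|\le2^m$, we conclude that
\[
\E\big(|u(0)|^q\one_{m_0=m}\big)\le C_q(2^m\Theta_m)^q\,\PP(\Omega_m)^{1/2}X_q .
\]
By \eqref{eq:Omega}, the sum over $m\ge1$ is at most $C_q\varepsilon X_q$ for small $\varepsilon$, and $\PP(m_0\ge1)\le C\varepsilon$. Finally, $\tau\le1$ always, and $\tau\le CwN\le C\varepsilon$ on $\{m_0=0\}$. This proves the lemma.

\begin{lemma}\label{lem:corrector}
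Let $Z=u^{+0}(0)-1$. If $q\in\{2,4,8,\dots\}$ and $M\ge C_qN$, then
\[
\E|Z|^q+\E|u(0)-1|^q\le C_q\varepsilon .
\]
\end{lemma}

We begin with the mean. If $n>N$, then $\int_Ju\bar f\,dt=2$, so $\E u(0)=1$. If $n\le N$, then $\int_Ju\bar f\,d\sigma=2$, and the Mecke formula gives $wM\E u^{+0}(0)+w\lambda\E u(0)=1$. Since
\begin{equation}\label{eq:uZ}
u(0)-1=Z+\tau u(0),
\end{equation}
in both cases $|\E Z|\le\E(\tau|u(0)|)$. Lemma~\ref{lem:leverage} then gives $|\E Z|^2\le C\varepsilon X_2$.

Now write $q=2k$. Apply the Poincar\'e inequality to $(u^{+t}(t)-f(t))^k$, whose variance does not depend on $t$, and integrate against $M\,dt$. The Mecke formula for pairs gives
\[
2M\Var(Z^k)\le\E\sum_{\substack{s,t\in\mu\\ s\ne t}}\big|(u(t)-f(t))^k-(u^{-s}(t)-f(t))^k\big|^2 .
\]
For $s,t\in\mu$ put $\Pi_{ts}=wG(t,s)$ and $v_t=1+|u^{-t}(t)|$. The matrix $\Pi$ is symmetric, and the reproducing property gives $\sum_s\Pi_{ts}^2\le\Pi_{tt}\le1$. By \eqref{eq:resolvent} and \eqref{eq:addone},
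\[
u^{-s}(t)-u(t)=\Pi_{ts}\,u^{-s}(s),\qquad|u(t)-f(t)|\le v_t .
\]
Each summand above is therefore at most $C_q\Pi_{ts}^2(v_t^q+v_s^q)$. Summing, and using the Mecke formula and Lemma~\ref{lem:leverage},
\[
\Var(Z^k)\le\frac{C_q}{M}\E\sum_{t\in\mu}\Pi_{tt}v_t^q=2C_q\E\big(\tau(1+|u(0)|)^q\big)\le C_q'\,\varepsilon(1+X_q).
\]
We have $\E|Z|^q=|\E Z^k|^2+\Var(Z^k)$. The first term was bounded above for $k=1$, and it is at most $C_q\varepsilon$ by induction on $q$ for $k\ge2$. With \eqref{eq:uZ} and Lemma~\ref{lem:leverage}, we obtain
\[
\E|Z|^q+\E|u(0)-1|^q\le C_q\varepsilon(1+X_q)\le C_q'\varepsilon\left(1+\E|u(0)-1|^q\right).
\]
For small $\varepsilon$ the last expectation can be absorbed on the left, which proves the lemma.

\medskip
We can now prove the proposition. Taking real and imaginary parts in Lemma~\ref{lem:corrector} gives
\begin{equation}\label{eq:close}
[u_\phi(t)-\phi(t)]_q\le C_q\varepsilon^{1/q}\quad\text{for every }t\text{ and every }\phi\in\{c_n,s_n:n\ge1\}.
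\end{equation}
Let $Y=T(c_n,s_l)$. The reflection $t\mapsto-t$ of the circle preserves $\cP$ and the law of $\mu$. It fixes $c_n$ and changes the sign of $s_l$, so it changes the sign of $Y$. Therefore
\[
\E Y=0 .
\]
By \eqref{eq:DT}, and \eqref{eq:close} with exponent $2q$, we have $[Y^{+t}-Y]_q\le C_q/M$. The Poincar\'e inequality for $Y^k$, where $q=2k$, and H\"older's inequality give
\[
[Y]_q^q\le(\E Y^k)^2+C_q\left(M^{-1}[Y]_q^{q-2}+M^{1-q}\right).
\]
The first term vanishes for $k=1$, and is at most $C_qM^{-k}$ by induction for $k\ge2$. So $y=\sqrt M\,[Y]_q$ obeys $y^q\le C_q(1+y^{q-2})$, and \eqref{eq:T1} follows.

The random variable in \eqref{eq:T2} also has mean zero. Adding a sample at $t$ changes it by
\[
w\big((1-\tau(t))\,u_{c_n}(t)\,u_{s_l}(t)-c_n(t)s_l(t)\big).
\]
This has root mean square at most $Cw\varepsilon^{1/4}$, by \eqref{eq:close} with $q=4$ and $\E\tau^2\le C\varepsilon$. The Poincar\'e inequality gives \eqref{eq:T2}.

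Finally, write $T(c_n,c_l)=\int_Jc_nc_l\,d\Delta+\int_J(u_{c_n}-c_n)c_l\,d\Delta$. The first term is centered and has variance at most $2/M$. By the Mecke formula, the expected modulus of the second is at most $2\E|Z|+2\E|u(0)-1|\le C\varepsilon^{1/2}$. This gives \eqref{eq:T3}.

\section{Convergence of the estimates}
\label{sec:convergence}

Combining the recursion with the moment estimates gives our main result.

\begin{theorem}\label{thm:upper}
Consider the LOT and the Poisson sampling model of Section~\ref{sec:model}, with $\lambda$ obeying \eqref{eq:lambda} and data obeying \eqref{eq:My}. There are constants $C_0$ and $C$, depending only on $g$ and $a$, such that the following holds for all $N\ge1$ and $M\ge C_0N$. For every $k\ge0$, the estimates $\hat\alpha_{k|K}$ converge almost surely and in mean square to a limit $\hat\alpha_k^*$, and
\[
[\hat\alpha_{k|K}-\hat\alpha_k^*]_2\le M_y\,M^{3a+5}\left(\frac C{\sqrt M}\right)^{K-k}\quad\text{for all }K\ge k .
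\]
\end{theorem}

No condition is placed on the spectra of the $D_k$ or $E_k$. In this model $\sup_k\|D_k\|=\infty$ almost surely, because the number of samples in $[k+\eta,k+1-\eta]$ is unbounded. The hypothesis of \cite[Theorem~6.1]{romberg} therefore cannot hold.

The theorem also gives a bound for all lags at once. Fix $k$ and $0<p<1$. By Markov's inequality and a union bound, with probability at least $1-p$,
\[
\|\hat\alpha_{k|K}-\hat\alpha_k^*\|\le2p^{-1/2}M_yM^{3a+5}\big(2C/\sqrt M\big)^{K-k}\quad\text{for every }K\ge k .
\]
Stopping the backward sweep of the solver after $L$ steps returns $\hat\alpha_{k|k+L}$. Thus a buffer of $O(1+\log(1/\delta)/\log M)$ packets keeps the root mean square truncation error below $\delta M_y$.

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

We first bound the factors $\rho_j$. Fix powers of two $q\ge4(b+4)$ and $q'\ge4q(a+2)$, and take $C_0$ large enough for Proposition~\ref{prop:T} to apply with exponent $q'$. Minkowski's inequality and \eqref{eq:T1} give $[\gamma_j]_{q'}\le CM^{-1/2}$. We also have $[\sigma(I_j)]_{q'}\le C$, so $[L_j]_{q'}\le CM^{(1+a)/2}$. Since $b/4=(1+a)/2+1/4$, Markov's inequality shows that an index $j\geq b$ fails to be regular with probability at most $CM^{-q'/4}$. Hence
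\begin{equation}\label{eq:rho}
[\rho_j]_q\le[\gamma_j]_q+C[L_j]_{2q}\,M^{-q'/(8q)}\le CM^{-1/2}.
\end{equation}
Moreover, $\rho_j$ depends only on the samples in $[j-b-\frac12,j+\frac32)$. The $\rho_j$ whose indices lie in one residue class modulo $b+2$ are therefore independent.

Next we bound the product in \eqref{eq:update}. Take any unit vector $\alpha_K\in\R^N$, set $\alpha_j=-U_j\alpha_{j+1}$ for $0\le j<K$, and let $x$ be the signal with coefficients $\alpha_0,\dots,\alpha_K$. For $j<K$,
\[
E_{j-1}\alpha_{j-1}+D_j\alpha_j+E_j^\T\alpha_{j+1}=Q_j\alpha_j+E_j^\T\alpha_{j+1}=0,
\]
where the first term is absent for $j=0$. So $x$ is homogeneous below $K$. In particular $x$ is $\sigma$-orthogonal to $x-x_K$, where $x_K$ is its last packet, and
\[
\|x\|_{L^2(\sigma)}\le\|x_K\|_{L^2(\sigma)}\le(2N\sigma(I_K))^{1/2}.
\]
Bessel's inequality on $I_k$ gives $\|\alpha_k\|\le(w\lambda)^{-1/2}e_{k+1}$. If $K-k>b$, then Lemma~\ref{lem:energy} and Proposition~\ref{prop:onesided} give
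\[
e_{k+1}\le e_{k+b}\le C_1z_{k+b}\le C_1^2L_{K-1}\|x\|_{L^2(\sigma)}\prod_{j=k+b}^{K-2}\rho_j .
\]
These bounds hold for every choice of $\alpha_K$, so
\[
\|U_k\cdots U_{K-1}\|\le C(w\lambda)^{-1/2}L_{K-1}\,(N\sigma(I_K))^{1/2}\prod_{j=k+b}^{K-2}\rho_j .
\]
Split the product into its $b+2$ residue classes and apply H\"older's inequality to the resulting $b+4$ random factors. By independence and \eqref{eq:rho},
\begin{equation}\label{eq:product}
[U_k\cdots U_{K-1}]_4\le CM^{a+3/2}\Big(\frac C{\sqrt M}\Big)^{K-k-b-1}\le CM^{2a+7/2}\Big(\frac C{\sqrt M}\Big)^{K-k}.
\end{equation}
If $K-k\le b$, the final bound in \eqref{eq:product} follows directly from $e_{k+1}\le\|x\|_{L^2(\sigma)}$.

By \eqref{eq:update}, Proposition~\ref{prop:bounded} and the Cauchy--Schwarz inequality,
\[
[\hat\alpha_{k|K+1}-\hat\alpha_{k|K}]_2\le CM_yM^{3a+9/2}\big(C/\sqrt M\big)^{K-k}.
\]
Increase $C_0$ so that $C/\sqrt M\le1/2$. The increments are then absolutely summable, both in mean square and almost surely. Summing them from $K$ onward proves the theorem.

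\section{Sharpness of the rate}
\label{sec:sharp}

\subsection{A matching lower bound}

The rate in Theorem~\ref{thm:upper} is attained by noiseless samples of a single local cosine just outside the band.

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, there are constants $N_0$, $C_0$ and $c>0$, depending only on $g$ and $a$, with the following property. Let $N\ge N_0$, $M\ge C_0N$ and $K\ge k\ge2a+5$, and let the data be the samples of $\psi_{K+1,N+1}$. Then $M_y\le C$, and
\[
\PP\left(\|\hat\alpha_{k|K}-\hat\alpha_k^*\|\ge M^{-(K-k+1)/2}\right)\ge c^{2(K-k+1)} .
\]
Consequently $[\hat\alpha_{k|K}-\hat\alpha_k^*]_2\ge(c/\sqrt M)^{K-k+1}$.
\end{theorem}

Thus the mean-square contraction factor cannot be made smaller than $c/\sqrt M$, whatever prefactor depending on $M$ and $N$ is allowed. The theorem makes no claim about an almost sure rate.

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

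We identify a model for one step of the recursion, show that the samples imitate it with probability $c$ per packet, and then follow the solution backwards.

\emph{Step 1: the model operator.} Let $\theta_{nl}=\frac12\one\{n+l\text{ odd}\}$ and
\[
(S\xi)_n=-\sqrt2\sum_{l,m\ge1}\theta_{nl}\,\Gamma^1_{lm}\,(\one_{m\le N}-\one_{l\le N})\,\xi_m .
\]
By \eqref{eq:opposite}, $\|S\xi\|_*\le C\|\xi\|_*$. The range of $S$ lies in the space $\mathcal L$ of $2$-periodic sequences.

Put $\varphi_\nu=\int g(t)g(-t)\cos(\pi\nu t)\,dt=O((1+|\nu|)^{-3})$. The identities $g(1+t)=g(-t)$ and $s_l(1+t)=(-1)^{l-1}c_l(t)$ give
\begin{equation}\label{eq:Gamma1}
\Gamma^1_{lm}=\frac{(-1)^{l-1}}{\sqrt2}\,(\varphi_{l-m}+\varphi_{l+m-1}).
\end{equation}
Fourier inversion at $t=0$ and $t=1$, with $g(0)^2=1/2$, gives
\begin{equation}\label{eq:phisum}
\sum_{\nu\text{ even}}\varphi_\nu=\sum_{\nu\text{ odd}}\varphi_\nu=\frac12 .
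\end{equation}

Let $\xi\in\mathcal L$, extended periodically to $\Z$. In $(S\xi)_n$, drop the terms $\varphi_{l+m-1}$ and extend the remaining sum to all $l,m\in\Z$. Each change costs at most $C\|\xi\|_*\sum_{\nu>N}\nu^{-2}$. Therefore
\[
(S\xi)_n=-\frac{(-1)^n}2\sum_{\nu\in\Z}\varphi_\nu\,\beta_\nu\,\xi_{n+1-\nu}+O\Big(\frac{\|\xi\|_*}N\Big),\qquad
\beta_\nu=\sum_{l:\ n+l\text{ odd}}(\one_{l\le N+\nu}-\one_{l\le N}).
\]
The sum $\beta_\nu+\beta_{-\nu}$ is $0$ for even $\nu$ and $(-1)^{n-N}$ for odd $\nu$. By \eqref{eq:phisum},
\[
\big\|S\xi+\tfrac18(-1)^N\xi\big\|_*\le\frac CN\|\xi\|_*\qquad(\xi\in\mathcal L).
\]
Let $\mathcal C$ be the cone of sequences $\xi$ within $\|\cdot\|_*$-distance $\delta_0\|\xi\|_*$ of $\mathcal L$. For a small constant $\delta_0$ and all large $N$, it follows that
\begin{equation}\label{eq:cone}
\|S\xi\|_*\ge\tfrac1{10}\|\xi\|_*,\qquad\max(|\xi_{N-1}|,|\xi_N|)\ge c_1\|\xi\|_*\qquad(\xi\in\mathcal C),
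\end{equation}
where $c_1>0$ is an absolute constant.

\emph{Step 2: aligning the samples.} We choose a small $\delta>0$ and then large constants $P$, $A$, $N_0\ge2P$ and $C_0$, in that order, with $P$ an integer. Put $\kappa=wA\sqrt M$, so that $A/(2\sqrt M)\le\kappa\le A/\sqrt M$. Call $j$ \emph{aligned} if
\[
\big\|(T_j(c_n,s_l)-\kappa\theta_{nl})_{n,l}\big\|_*\le\delta\kappa,\qquad\big\|(T_j(c_n,c_{N+1}))_n\big\|_*\le\delta,\qquad\sigma(I_j)\le3 .
\]
Let $\Omega$ be the event that every $j$ with $k-b-1\le j\le K+b+3$ is aligned. We show that $\PP(\Omega)\ge c^{2(K-k+1)}$.

Let $H(t)=\sum_{|i|\le P}\sin(2\pi(N+i)t)$, and let $\QQ$ be the Poisson law with the $1$-periodic intensity $M+A\sqrt MH(t)$. This intensity lies in $[0,2M]$ when $C_0$ is large. On a bounded interval $I$, the likelihood ratio has second moment $\exp(A^2\int_IH^2dt)$. So an event $\mathcal A$ determined by the samples in $I$ obeys
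\begin{equation}\label{eq:change}
\QQ(\mathcal A)^2\le\PP(\mathcal A)\exp\Big(A^2\int_IH^2\,dt\Big).
\end{equation}

Under $\QQ$, the integral $\int_Jc_ns_l\,d\Delta$ has mean $\kappa H_{nl}$ and variance at most $4\kappa^2/A^2$, where
\[
H_{nl}=\frac12\int_JH(t)\big(\sin(\pi(n+l-1)t)+\sin(\pi(l-n)t)\big)\,dt .
\]
We always have $|H_{nl}|\le1$, and $H_{nl}=\theta_{nl}$ when $d_n,d_l\le P$. Hence $\|(H_{nl}-\theta_{nl})_{n,l}\|_*\le CP^{-1/2}\le\delta/3$ for large $P$. For large $A$, Markov's inequality shows that the array of centered integrals has norm at most $\delta\kappa/3$ with $\QQ$-probability at least $15/16$.

Consider the event that the array of remainders in \eqref{eq:T2} has norm greater than $\delta\kappa/3$, or that one of the other two conditions for alignment fails. By \eqref{eq:T2}, \eqref{eq:T3} and $\Var\sigma(I_0)\le2/M$, its $\PP$-probability tends to zero as $C_0\to\infty$, uniformly in $N$. By \eqref{eq:change} with $I=J$, its $\QQ$-probability is at most $1/16$ for large $C_0$.

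Each $j$ therefore fails to be aligned with $\QQ$-probability at most $1/8$. This event is independent of the family of corresponding events with indices outside $\{j-1,j,j+1\}$. Since $1/8=\frac12(1-\frac12)^2$, the Lov\'asz local lemma \cite[Lemma~5.1.1]{as}, with all its parameters equal to $\frac12$, gives $\QQ(\Omega)\ge2^{-(K-k+2b+5)}$. Applying \eqref{eq:change} on an interval of length $K-k+2b+6$ gives the claimed bound on $\PP(\Omega)$.

\emph{Step 3: entering the cone.} From now on we work on $\Omega$. An aligned index has $\gamma_j\le C\kappa$ and $L_j\le CM^{(1+a)/2}$. For large $C_0$, all indices $k-1\le j\le K-1$ are thus regular, and $\kappa\le\delta$.

Fix $K'\ge K+b+4$, and let $x$ be the reconstruction at time $K'$ minus $\psi_{K+1,N+1}$. Let $\sigma'$ be $\sigma$ with the samples after batch $K'$ removed. Since $\psi_{K+1,N+1}$ is orthogonal in $L^2(dt)$ to the reconstruction space, minimizing \eqref{eq:ls} is the same as minimizing $\int x^2\,d\sigma'$. This has two consequences. First, $\zeta_{j,n}=0$ for $0\le j<K'$, except that $\zeta_{K+1,N+1}=-1$. Second, comparison with the zero reconstruction gives $e_{K'}^2\le2\sigma(I_{K+1})\le6$.

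Let $W_r=\max_{|j-K-1|\le r}z_j$. Lemma~\ref{lem:energy} gives $W_{b+2}\le CM^{(1+a)/2}$. Since $|\Gamma^i_{l,N+1}|\le Cd_l^{-3}$, Lemma~\ref{lem:identity} gives
\[
W_r\le C\kappa(W_{r+1}+1)+\delta\le M^{-1/4}(W_{r+1}+1)+\delta\qquad(2\le r\le b+1).
\]
Iterating, $W_2\le CM^{-1/4}+2\delta\le3\delta$. Hence $r_{K,l}=-\Gamma^1_{l,N+1}+O(\delta d_l^{-3/2})$. By \eqref{eq:Gamma1} and \eqref{eq:phisum},
\[
\sqrt2\sum_l\theta_{nl}\Gamma^1_{l,N+1}=\frac{(-1)^n}4+O(1/N).
\]
Substituting in \eqref{eq:identity} at $j=K$,
\[
\Big\|\xi_K-\frac\kappa4\big((-1)^n\big)_n\Big\|_*\le C(\delta+1/N)\,\kappa .
\]
The constants $C$ in this step and the next do not depend on $\delta$, $P$ or $A$. So for small $\delta$ and large $N_0$, we have $\xi_K\in\mathcal C$ and $z_K\ge\kappa/4$.

\emph{Step 4: staying in the cone.} The signal $x$ is homogeneous below $K+1$. For $k\le j<K$, Proposition~\ref{prop:onesided} gives $\max(z_{j-1},z_j)\le C\kappa z_{j+1}$. Lemma~\ref{lem:identity} and alignment then give
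\[
\|\xi_j-\kappa S\xi_{j+1}\|_*\le C(\delta+\kappa)\,\kappa z_{j+1}\le2C\delta\kappa z_{j+1}.
\]
Suppose that $\xi_{j+1}\in\mathcal C$. For small $\delta$, \eqref{eq:cone} gives $z_j\ge\kappa z_{j+1}/20$. The distance from $\xi_j$ to $\mathcal L$ is then at most $40C\delta z_j\le\delta_0z_j$, so $\xi_j\in\mathcal C$. By induction and the second part of \eqref{eq:cone},
\[
\|\hat\alpha_{k|K'}\|\ge c_1z_k\ge\frac{c_1\kappa}4\Big(\frac\kappa{20}\Big)^{K-k}\ge M^{-(K-k+1)/2}
\]
once $A$ is large.

The data obey $\|y_j\|^2\le2M_j$, so $M_y\le C$ and Theorem~\ref{thm:upper} applies. As $\Omega$ does not depend on $K'$, we may let $K'\to\infty$ and obtain the same bound for $\hat\alpha_k^*$, almost surely on $\Omega$. Finally, the data in batches $0,\dots,K$ vanish, so $\hat\alpha_{k|K}=0$. This proves the theorem.

\subsection{Dependence on the basis}

Orthogonality and flatness, the properties of the basis used in \cite[Proposition~5.2]{romberg}, are not enough for \eqref{eq:product}. Divide $[-\eta,\eta)$ into $N$ equal intervals $R_n$. Let $h_n$ equal $1$ on the left half of $R_n$, $-1$ on the right half, and $0$ elsewhere. The functions
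\[
\psi_{k,n}(t)=\sqrt{\frac N{4\eta}}\,\big(\one_{R_n}(t-k)+h_n(t-k-1)\big)
\]
are orthonormal, are supported on $I_k$, and obey $\sum_{k,n}\psi_{k,n}^2\le N/(2\eta)$.

For this basis, $D_k$, $E_k$ and $Q_k$ are diagonal. The first entry of $E_k$ is $\frac N{4\eta}(X-X')$, where $X$ and $X'$ are independent Poisson counts with mean $\eta M/N$. When $M/N$ is large, the event
\[
|X-X'|\ge\sqrt{\eta M/N},\qquad X+X'\le4\eta M/N
\]
has probability at least $c$, independently for each overlap. If it occurs at both ends of packet $j$, then the first entry of $Q_j$ is at most $CM$, because $Q_j\preceq D_j$. The first entry of $U_j$ then has modulus at least $c\sqrt{N/M}$. Hence
\[
[U_k\cdots U_{K-1}]_2\ge c\,\big(c\sqrt{N/M}\big)^{K-k}.
\]
A rate that is independent of $N$ must therefore use further structure of the basis, as Lemmas~\ref{lem:energy} and~\ref{lem:identity} do for the LOT.

\begin{thebibliography}{99}

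\bibitem{aenss} M.~Aizenman, A.~Elgart, S.~Naboko, J.~H.~Schenker, and G.~Stolz. Moment analysis for localization in random Schr\"odinger operators. \emph{Invent. Math.}, 163:343--413, 2006.

\bibitem{as} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{bg} R.~F.~Bass and K.~Gr\"ochenig. Random sampling of bandlimited functions. \emph{Israel J. Math.}, 177, 2010. arXiv:0706.3818.

\bibitem{bougerol} P.~Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.}, 31, 1993.

\bibitem{cdl} A.~Cohen, M.~A.~Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.

\bibitem{ct} J.~M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem{dms} S.~Demko, W.~F.~Moss, and P.~W.~Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

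\bibitem{fss} A.~Frommer, C.~Schimmel, and M.~Schweitzer. Non-Toeplitz decay bounds for inverses of Hermitian positive definite tridiagonal matrices. \emph{Electron. Trans. Numer. Anal.}, 48:362--372, 2018.

\bibitem{go} A.~Gloria and F.~Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.}, 39, 2011.

\bibitem{gpr} K.~Gr\"ochenig, B.~M.~P\"otscher, and H.~Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781, 2007.

\bibitem{hamam} T.~Hamam and J.~Romberg. Streaming solutions for time-varying optimization problems. arXiv:2111.02101, 2021.

\bibitem{kovrijkine} O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 129, 2001.

\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

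\bibitem{mallat} S.~Mallat. \emph{A Wavelet Tour of Signal Processing}. Academic Press, 3rd edition, 2009.

\bibitem{romberg} J.~Romberg. Streaming reconstruction from non-uniform samples. arXiv:2208.01719, 2022.

\bibitem{saz} S.~Shin, M.~Anitescu, and V.~M.~Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067, 2021.

\end{thebibliography}

\end{document}
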